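# Hölder Continuous Hessians of Expected Convex Costs under Uniform Noise on a Deformed Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth the expected value of an arbitrary convex cost on $R^n$, $n\ge2$, can be made by one uniformly distributed additive disturbance. For each $0\le\beta<1$, we construct an arbitrarily small $C^{1,\beta}$ deformation of the cube for which every expected convex cost is twice differentiable, with a Hessian that is locally Hölder continuous of every order below $(1-1/n)(1-\beta)/(1+\beta)$. No order above this threshold is possible for a bounded set which, near one boundary point, is the region under a $C^{1,\beta}$ graph. For $\beta=0$, the threshold itself is also excluded. The results extend to truncations of positive Lipschitz densities.

## 1. Introduction

We study cost functionals of the form

$$F(x)=E\{f(x-\omega)\}=\frac1{|K|}\int_K f(x-\omega)\,d\omega, \tag{1}$$

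where $f:R^n\to R$ is convex and $\omega$ is uniformly distributed on a bounded set $K$ of volume $|K|>0$. Bertsekas (Ref. 1, Proposition 2.4) showed that $F$ is differentiable, and proposed taking $K$ to be a cube in order to approximate nondifferentiable problems. If $f$ is Lipschitz and $K$ is a cube or a ball, then $\nabla F$ is Lipschitz (Refs. 2–3). Further derivatives are usually obtained by averaging repeatedly or by using a smoother density (see, e.g., Ref. 4).

It may seem that one uniform average can do no more. For $K=[-1,1]^n$ and $f(x)=|x_1|$, the derivative $\partial^2F/\partial x_1^2$ jumps from 1 to 0 at $x_1=1$. For $n=1$, the same $f$ defeats every $K$. Our purpose is to show that in higher dimensions the shape of $K$ matters, and to find how much can be gained from it.

For $0<\alpha\le1$, call $K$ *$\alpha$-smoothing* if, for every convex $f:R^n\to R$, the function (1) has second derivatives that are locally Hölder continuous of order $\alpha$. For $n\ge2$ and $0\le\beta<1$, put

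$$\alpha^*=\Big(1-\frac1n\Big)\frac{1-\beta}{1+\beta}. \tag{2}$$

We prove that some image of the cube under a $C^{1,\beta}$ diffeomorphism, as close to the identity as desired, is $\alpha$-smoothing for every $\alpha<\alpha^*$. We also prove that no such image is $\alpha$-smoothing for any $\alpha>\alpha^*$. Thus, rougher faces permit smoother expected costs. In particular, an $\alpha$-smoothing $C^1$ image of the cube exists if and only if $\alpha<1-1/n$.

We have not found this question in the literature. The closest results concern the incompatibility of rough graphs with convexity. The kinks of a convex function lie on countably many graphs of differences of convex functions (Ref. 5). For $0<\beta<1$, Buczolich (Ref. 6) used sawtooth perturbations to build a $C^{1,\beta}$ function of one variable that is neither convex nor concave on any set of upper box dimension above $\beta$. Hruška, Pokorný, and Rmoutil (Ref. 7) showed that a Lipschitz graph is removable for convexity exactly when it is nowhere a difference of convex functions. Our problem needs a different kind of information: the rate at which the whole Hessian of a convex function, including its diffuse part, loses mass in thin layers around a graph.

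Two ideas are borrowed. Adding corrugations in successive directions at separated scales goes back to Nash's work on isometric embeddings (Ref. 8). Combining a transport map with the arithmetic–geometric mean inequality is the device behind transport proofs of the Sobolev inequality (Ref. 9).

Section 2 contains the construction (Proposition 2.2) and the converse (Proposition 2.3). Section 3 applies them to a planning problem with truncated demand.

## 2. Main Results

Let $n\ge2$ and $d=n-1$, and write $x=(y,z)\in R^d\times R$. Put $Q_R=[-R,R]^d$, and let $B_R$ be the ball of radius $R$ about the origin of $R^n$. The $C^{1,\beta}$ norm is the sum of the suprema of a function and its gradient and the $\beta$-Hölder seminorm of the gradient; $C^{1,0}$ means $C^1$. Mollification always uses a fixed smooth, nonnegative, radial kernel of compact support. The letters $C,c$ denote positive constants that may change from line to line and never depend on the convex function being estimated.

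For a smooth function $u$, we write $u_{ii}$ and $u_{zz}$ for its second derivatives in $y_i$ and $z$, and we put $u[\xi]=\langle\nabla^2u\,\xi,\xi\rangle$. If $u$ is convex, then

$$0\le u[\xi+\xi']\le2u[\xi]+2u[\xi'],\qquad \|\nabla^2u\|\le\Delta u. \tag{3}$$

Let $\mathcal U$ be the class of smooth convex functions on $R^n$ with $|\nabla u|\le1$. By the divergence theorem, the integral of $\Delta u$ over a fixed bounded set is bounded uniformly on $\mathcal U$.

We begin with two elementary estimates.

**Lemma 2.1.** The following hold with $C=C(n)$.

(i) If $v$ is smooth and convex on $R^n$, then
$$\sup_{B_R}|\nabla v-\nabla v(0)|\le CR^{1-n}\int_{B_{4R}}\Delta v .$$

(ii) Let $Q\subset R^d$ be a box with sides $L_1,\dots,L_d$, let $3Q$ be its concentric triple, and let $0<t\le w$. If $v$ is smooth and convex on $3Q\times[-w,w]$, then, for $i\le d$,
$$\int_{Q\times[-t,t]}v_{ii}\le C\frac tw\int_{3Q\times[-w,w]}\Big(v_{ii}+\frac{w^2}{L_i^2}v_{zz}\Big).$$

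**Proof.** (i) We may assume $R=1$, $v(0)=0$, and $\nabla v(0)=0$, so that $v\ge0$. The mean $m(r)$ of $v$ over $\partial B_r$ is convex in $r$ and vanishes at 0. Hence $m(r)\le4m'(4)=C\int_{B_4}\Delta v$ for $r\le4$. Convexity and Jensen's inequality on balls of radius 2 give
$$\sup_{B_1}|\nabla v|\le\sup_{B_2}v\le C\int_{B_4}v\le C\int_{B_4}\Delta v .$$

(ii) Choose a smooth function $0\le\chi\le1$, equal to 1 on $Q$ and supported inside $3Q$, with $|\chi_{ii}|\le CL_i^{-2}$. The function $\psi(z)=\int\chi v_{ii}\,dy$ is nonnegative, and $\psi''=\int\chi_{ii}v_{zz}\,dy$. On $[-w,w]$, it differs from an affine function by at most $w\int|\psi''|$. Therefore
$$\sup\psi\le C\Big(w^{-1}\int\psi+w\int|\psi''|\Big).$$
Integrate over $|z|\le t$ and use $v_{ii},v_{zz}\ge0$. ∎

By part (ii), thinning a flat layer reduces the mass of the tangential second derivatives. It need not reduce the mass of the normal one. The remedy is to corrugate the layer, so that a direction which was tangential becomes transversal. Let $s(t)$ be the distance from $t$ to the nearest even integer. For $\delta\in\{1/2,1/4,\dots\}$, define

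$$h_\delta(y)=\sum_{i=1}^d\delta^i\,s(y_i/\delta^i).$$

This function takes values in $[0,1]$. In each variable, it has period 1 and Lipschitz constant 1.

**Lemma 2.2.** There are constants $\kappa_0,C$, depending only on $n$, such that every smooth convex $v$ on $[-\kappa_0,\kappa_0]^n$ satisfies

$$\int_{\{y\in Q_1,\ |z-h_\delta(y)|\le\delta^n\}}\Delta v\le C\delta^{n-1}\int_{[-\kappa_0,\kappa_0]^n}\Delta v. \tag{4}$$

**Proof.** For $0\le j\le d$, let $h^j$ be the sum of the first $j$ terms of $h_\delta$, and put $k_j=1+2n(d-j)$. Define
$$W_j=\{y\in Q_{k_j},\ |z-h^j(y)|\le k_j\delta^{j+1}\},$$
$$m_j=\int_{W_j}\Delta v,\qquad p_j=\sum_{j<i\le d}\int_{W_j}v_{ii}.$$
Take $\kappa_0=3k_0$, and let $M$ be the integral on the right of (4). We prove by induction that

$$m_j\le C\delta^jM,\qquad p_j\le C\delta^{j+1}M. \tag{5}$$

For $j=d$, the first inequality is (4). For $j=0$, the first inequality is trivial, and the second follows from Lemma 2.1(ii) with $Q=Q_{k_0}$, $t=k_0\delta$, $w=k_0$.

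Let $j\ge1$. Tile $Q_{k_j}$ by grid boxes $Q$ with sides $\delta^j$ in the first $j$ directions and 1 in the others. On each $Q$, the function $h^j$ agrees with an affine function $\ell$. Its slopes are $\partial_i\ell=\pm1$ for $i\le j$ and $\partial_i\ell=0$ for $i>j$. Put
$$W_Q=W_j\cap(Q\times R),\qquad V_Q=\{y\in3Q,\ |z-\ell(y)|\le k_j\delta^j\}.$$
On $3Q$, we have $|\ell-h^j|\le2j\delta^j$, and hence $|\ell-h^{j-1}|\le2n\delta^j$. It follows that $W_Q\subset V_Q\subset W_{j-1}$. Almost every point belongs to at most $3^d$ of the sets $V_Q$.

Let $\xi_i=e_i+(\partial_i\ell)e_n$. Applying Lemma 2.1(ii) to $v(y,z+\ell(y))$, we obtain
$$\int_{W_Q}v[\xi_i]\le C\delta\int_{V_Q}\Delta v\qquad(i\le d),$$
$$\int_{W_Q}v_{ii}\le C\delta\int_{V_Q}\big(v_{ii}+\delta^{2j}\Delta v\big)\qquad(j<i\le d).$$
Since $e_n=\pm(\xi_j-e_j)$, inequality (3) gives $\Delta v\le C(v_{jj}+\sum_iv[\xi_i])$. Summing over $Q$, we find
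$$m_j\le C(p_{j-1}+\delta m_{j-1}),\qquad p_j\le C\delta(p_{j-1}+\delta^2m_{j-1}),$$
which proves (5). ∎

To iterate this lemma, we need a version for curved layers. Given a function $g$ of $y$, define
$$S(t,R)=\{y\in Q_R,\ |z-g(y)|\le t\}.$$
If $g\in C^1$, let $\tau_i=e_i+\partial_ig(y)e_n$ for $i\le d$. For a smooth convex $u$ and $a>0$, put
$$N(t,R)=\int_{S(t,R)}u_{zz},\qquad T(t,R)=\int_{S(t,R)}\sum_iu[\tau_i],$$
$$I(a,t,R)=N(t,R)+a^{-2}T(t,R).$$

**Lemma 2.3.** For each $A\ge1$, there are constants $\kappa\ge A$ and $C$, depending only on $n$ and $A$, with the following property. Let $\lambda,w,R>0$ and $a=w/\lambda$. Suppose that $g\in C^1(R^d)$ and $G\in C^\infty(R^d)$ satisfy

$$|g-G|\le Aw,\qquad|\nabla g-\nabla G|\le Aa,\qquad\|\nabla^2G\|\le Aa/\lambda. \tag{6}$$

Let $u$ be smooth and convex on $R^n$, and put $J=I(a,\kappa w,R+\kappa\lambda)$.

(i) If $|g-G|\le t\le Aw$ and $|\nabla g-\nabla G|\le b$, then
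$$T(t,R)\le C(t/w)a^2J+Cb^2N(t,R).$$

(ii) If $\delta^nw\le t\le w$ and $|g(y)-G(y)-wh_\delta(y/\lambda)|\le t$ for all $y$, then
$$I(a,t,R)\le C\frac{t}{\delta w}J .$$

**Proof.** Cover $Q_R$ by the cubes $y^0+\lambda Q_1$, where $y^0\in\lambda\mathbb Z^d\cap Q_R$. For each $y^0$, define
$$L(Y,Z)=\big(y^0+\lambda Y,\ G(y^0)+\lambda\langle\nabla G(y^0),Y\rangle+wZ\big),$$
$$\Gamma(Y)=w^{-1}\big[G(y^0+\lambda Y)-G(y^0)-\lambda\langle\nabla G(y^0),Y\rangle\big],$$
$$\Psi(Y,Z)=(Y,Z+\Gamma(Y)).$$
The function $\Gamma$ and its gradient vanish at 0, and $\|\nabla^2\Gamma\|\le A$. Let $P=[-\kappa_0-2A,\kappa_0+2A]^n$, and fix $r=r(n,A)$ with $\Psi(P)\subset B_r$. Put $U=u\circ L$ and $\mu=\mu(y^0)=\int_{B_{4r}}\Delta U$.

On $L(B_{4r})$, we have $|\nabla g(y)-\nabla G(y^0)|\le Ca$. Thus, by (3),
$$\Delta U\le Cw^2\Big(u_{zz}+a^{-2}\sum_iu[\tau_i]\Big)\circ L\quad\text{on }B_{4r}.$$
For a suitable $\kappa$, the sets $L(B_{4r})$ lie in $S(\kappa w,R+\kappa\lambda)$. They have bounded overlap, and the Jacobian of $L$ is $\lambda^dw$. Hence

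$$\lambda^dw\sum_{y^0}\mu(y^0)\le Cw^2J. \tag{7}$$

By Lemma 2.1(i), we may subtract a linear function from $U$ so that $|\nabla U|\le C\mu$ on $B_r$. Define
$$v=U\circ\Psi+C'\mu|Y|^2 .$$
The Hessian of $U\circ\Psi$ is the sum of the positive semidefinite matrix $\nabla\Psi^T(\nabla^2U)\nabla\Psi$ and the term $U_Z\nabla^2\Gamma$, which involves only the $Y$ directions. For $C'=C'(n,A)$ large, the added quadratic dominates this term on $P$. Then $v$ is convex on $P$ and satisfies $|\nabla v|\le C\mu$ there, so that $\int_P\Delta v\le C\mu$. Moreover,

$$v_{ZZ}=w^2u_{zz},\qquad v_{ii}\ge\lambda^2u[e_i+\partial_iG(y)e_n]. \tag{8}$$

Here the right sides are evaluated at
$$(y,z)=L\Psi(Y,Z)=\big(y^0+\lambda Y,\ G(y^0+\lambda Y)+wZ\big).$$
This change of variables also has Jacobian $\lambda^dw$.

In case (i), the part of $S(t,R)$ over $y^0+\lambda Q_1$ corresponds to a subset of $Q_1\times[-2t/w,2t/w]$. Integrating first in $Y_i$, we see that the integral of $v_{ii}$ over this box is at most $C\mu t/w$. By (7) and (8),
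$$\int_{S(t,R)}u[e_i+\partial_iG\,e_n]\le C(t/w)a^2J .$$
The assertion now follows from (3).

In case (ii), by periodicity, the same part corresponds to a subset of $\{Y\in Q_1,\ |Z-h_\delta(Y)|\le2t/w\}$. This set is covered by at most $Ct/(\delta^nw)$ vertical translates of the layer in (4), each through a distance at most 2. By Lemma 2.2, the integral of $\Delta v$ over it is at most $C\mu t/(\delta w)$. By (3), (6), and (8),
$$w^2\Big(u_{zz}+a^{-2}\sum_iu[\tau_i]\Big)\le C\Delta v .$$
Summing over $y^0$ and using (7) completes the proof. ∎

We can now construct a graph near which no convex function concentrates much of its Hessian.

**Proposition 2.1.** Let $0\le\beta<1$ and $\varepsilon>0$. There is a function $g\in C^{1,\beta}(R^d)$, of norm at most $\varepsilon$, such that, for each $0<\alpha<\alpha^*$ and $R>0$, there is a constant $C$ with

$$\int_{S(t,R)}\Delta u\le Ct^\alpha\qquad(u\in\mathcal U,\ 0<t\le1). \tag{9}$$

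**Proof.** Start from $\lambda_1=1$ and $a_1\in(0,1]$. For $m\ge1$, define
$$\delta_m=2^{-m},\qquad\eta_m=\tfrac12\,\delta_{m+1}^{\,n\beta/(1-\beta)},\qquad\rho_m=\delta_m^n\lambda_m,$$
$$\lambda_{m+1}=\eta_m\rho_m,\qquad a_{m+1}=\eta_ma_m,\qquad w_m=a_m\lambda_m,\qquad t_m=a_m\rho_m .$$
Thus $t_m=\delta_m^nw_m$ and $w_{m+1}=\eta_m^2t_m$. Let $g_m$ be the mollification of $w_mh_{\delta_m}(y/\lambda_m)$ at scale $\rho_m$. It differs from that function by at most $Ct_m$, and
$$|g_m|\le w_m,\qquad|\nabla g_m|\le Ca_m,\qquad\|\nabla^2g_m\|\le Ca_m/\rho_m .$$
The $\beta$-Hölder seminorm of $\nabla g_m$ is therefore at most $Ca_m/\rho_m^\beta$. The numbers $a_m/\rho_m^\beta$ form a geometric sequence with ratio
$$\eta_m^{1-\beta}\delta_{m+1}^{-n\beta}=2^{\beta-1}<1 .$$
Hence $g=\sum_mg_m$ belongs to $C^{1,\beta}$, and its norm is at most $\varepsilon$ if $a_1$ is small.

Let $G_m=\sum_{k<m}g_k$. At each step, $w_m$ and $a_m$ are at least halved, while $a_m/\rho_m=a_{m+1}/\lambda_{m+1}$ is at least doubled. Consequently, for some $A_0=A_0(n)\ge1$,
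$$|g-G_m|\le A_0w_m,\qquad|\nabla g-\nabla G_m|\le A_0a_m,\qquad\|\nabla^2G_m\|\le A_0a_m/\lambda_m,$$
$$|g(y)-G_m(y)-w_mh_{\delta_m}(y/\lambda_m)|\le A_0t_m .$$
Let $\kappa$ be the constant of Lemma 2.3 for $A=A_0$, and let $\kappa'$ be the corresponding constant for $A=\kappa$. Choose $m_0$ so that $\kappa'\delta_m^n\le1$ for $m\ge m_0$.

For $m\ge m_0$, apply Lemma 2.3(ii) with $A=A_0$, $(\lambda,w,G)=(\lambda_m,w_m,G_m)$, $\delta=\delta_m$, and $t=\kappa't_m$. For every $R$, this gives

$$I(a_m,\kappa't_m,R)\le C\delta_m^{n-1}I(a_m,\kappa w_m,R+\kappa\lambda_m). \tag{10}$$

Next, apply Lemma 2.3(i) with $A=\kappa$, $(\lambda,w,G)=(\rho_m,t_m,G_{m+1})$, $t=\kappa w_{m+1}$, and $b=A_0a_{m+1}$. In this application, $(t/w)a^2=\kappa a_{m+1}^2$ and $N(t,R)\le J$. Hence

$$I(a_{m+1},\kappa w_{m+1},R)\le CI(a_m,\kappa't_m,R+\kappa'\rho_m). \tag{11}$$

The constants in (10) and (11) depend only on $n$, and the increments of $R$ are summable. For fixed $R'$, the quantity $I(a_{m_0},\kappa w_{m_0},R')$ is bounded on $\mathcal U$. Also, $a_m\le1$ and $\Delta u\le C(u_{zz}+\sum_iu[\tau_i])$. Iteration therefore yields
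$$\int_{S(w_m,R)}\Delta u\le2^{-(n-1)m^2/2+O(m)}$$
uniformly on $\mathcal U$. On the other hand, the relation $w_{m+1}=\eta_m^2\delta_m^nw_m$ gives
$$\log_2\frac1{w_{m+1}}=n\,\frac{1+\beta}{1-\beta}\cdot\frac{m^2}2+O(m).$$
For $\alpha<\alpha^*$, the last integral is thus at most $Cw_{m+1}^\alpha$. This proves (9) for $w_{m+1}<t\le w_m$, $m\ge m_0$. For $w_{m_0}<t\le1$, it suffices to enlarge $C$. ∎

**Proposition 2.2.** Let $n\ge2$ and $0\le\beta<1$. There is a $C^{1,\beta}$ diffeomorphism of $R^n$, arbitrarily close to the identity in the $C^{1,\beta}$ norm, which maps $[-1,1]^n$ onto a set $K$ that is $\alpha$-smoothing for every $0<\alpha<\alpha^*$. If $f$ is convex with Lipschitz constant 1, then

$$\|\nabla^2F(x)\|\le C,\qquad\|\nabla^2F(x)-\nabla^2F(x')\|\le C|x-x'|^\alpha \tag{12}$$

for all $x,x'$, where $C$ depends only on $K$ and $\alpha$.

**Proof.** Take $g$ from Proposition 2.1. Let $x^{(i)}\in R^d$ be $x$ with its $i$th coordinate deleted, and define $\Phi$ by
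$$\Phi_i(x)=x_i-g(x^{(i)}),\qquad i=1,\dots,n .$$
For small $\varepsilon$, the map $\Phi$ differs from the identity by a contraction. It is therefore a $C^{1,\beta}$ diffeomorphism, and its inverse is within $C\varepsilon$ of the identity. Put $K=\Phi^{-1}([-1,1]^n)$. The boundary of $K$ lies in the $2n$ graphs $x_i=\pm1+g(x^{(i)})$, $x^{(i)}\in Q_2$.

For $f\in\mathcal U$, we have
$$\nabla^2F(x)=|K|^{-1}\int_{x-K}\nabla^2f,$$
which gives the first bound in (12). It remains to prove the second for $t=|x-x'|\le1/2$. The symmetric difference of $x-K$ and $x'-K$ lies within distance $t$ of the boundary of $x-K$. It is thus covered by $2n$ congruent copies of $S(2t,3)$. Since $\mathcal U$ is invariant under isometries, the bound follows from (3) and (9).

Mollification and the Arzelà–Ascoli theorem show that $F\in C^2$ and that (12) holds for every convex $f$ with Lipschitz constant 1. Finally, any convex $f:R^n\to R$ agrees on a given ball with a Lipschitz convex function on $R^n$. Hence $K$ is $\alpha$-smoothing. ∎

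We turn to the converse, which needs information about only one piece of the boundary. Say that $K$ has a *graph face* $g$ if, in some orthonormal coordinates and some open box $V\times(z_1,z_2)$, it agrees up to a null set with $\{z<g(y)\}$. Here $g$ is measurable and takes values in a compact subinterval of $(z_1,z_2)$.

The smoothing property is invariant under rigid motions and dilations. We may therefore assume that $Q_3\subset V$, $|g|\le H$, and $[-H-3,H+3]\subset(z_1,z_2)$ for some $H$. If $g$ is of class $C^{1,\beta}$, we modify it outside $Q_3$ so that it is a compactly supported element of $C^{1,\beta}(R^d)$.

**Lemma 2.4.** If a bounded measurable set $K$ has a graph face, normalized as above, and is $\alpha$-smoothing, then (9) holds with $R=2$.

**Proof.** Let $X$ be the space of differences $f=f_1-f_2$ of Lipschitz convex functions vanishing at 0, with the norm $\inf(\operatorname{Lip}f_1+\operatorname{Lip}f_2)$. Absolutely convergent series converge in $X$, so it is a Banach space.

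For $f\in X$, put $\mathcal Mf(x)=\int_{x+K}f$. Applying the hypothesis to $f_1(-\,\cdot)$ and $f_2(-\,\cdot)$, we see that $\mathcal Mf$ has locally $\alpha$-Hölder second derivatives. Let $\mathcal M_rf$ be its mollification at scale $r$. The functionals
$$f\mapsto t^{-\alpha}\big[\Delta\mathcal M_rf(te_n)-\Delta\mathcal M_rf(-te_n)\big],\qquad0<r,t\le1,$$
are continuous on $X$ and pointwise bounded. By the uniform boundedness principle, and letting $r\to0$, every smooth $f\in X$ satisfies

$$\Big|\int\big(1_{K+te_n}-1_{K-te_n}\big)\Delta f\Big|\le C\|f\|_X\,t^\alpha. \tag{13}$$

Choose a smooth $\chi\ge0$, equal to 1 on $Q_2\times[-H-1,H+1]$ and supported in $Q_3\times[-H-2,H+2]$. On the latter box, the difference of indicators in (13) equals $1_{S(t,3)}$ almost everywhere.

Let $u\in\mathcal U$, normalized by $u(0)=0$. The matrix $\nabla^2(\chi u)-\chi\nabla^2u$ is bounded by a constant and is supported in that box. Hence $\chi u+C(\sqrt{1+|x|^2}-1)$ is convex for a fixed $C$, and $\|\chi u\|_X$ is bounded independently of $u$. Taking $f=\chi u$ in (13), we get
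$$\int_{S(t,2)}\Delta u\le\int_{S(t,3)}\chi\Delta u\le Ct^\alpha+C|S(t,3)|\le Ct^\alpha.\qquad∎$$

The convex functions that limit the exponent come from optimal transport.

**Lemma 2.5.** For every bounded measurable $W\subset R^n$ with $|W|>0$, there is $u\in\mathcal U$ with
$$\int_W(\det\nabla^2u)^{1/n}\ge c(n)\,|W|^{1-1/n}.$$

**Proof.** By Brenier's theorem (Ref. 10), the gradient of some convex function $\psi$ carries the uniform distribution on $W$ to that on $B_1$. Replacing $\psi$ by the supremum of its supporting affine functions with slopes of length at most 1, we may assume that it is finite and has Lipschitz constant at most 1.

Let $D$ be the density of the absolutely continuous part of the distributional Hessian of $\psi$. McCann's Jacobian equation (Ref. 11) states that $\det D=|B_1|/|W|$ almost everywhere on $W$. The mollifications of $\psi$ belong to $\mathcal U$, and their Hessians converge to $D$ almost everywhere. Fatou's lemma gives the assertion with $c(n)=|B_1|^{1/n}/2$. ∎

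**Proposition 2.3.** Let $n\ge2$, and let $K$ be a bounded measurable $\alpha$-smoothing set with a graph face $g$. Then:

(i) $\alpha\le1-1/n$.

(ii) If $g\in C^1$, then $\alpha<1-1/n$.

(iii) If $g\in C^{1,\beta}$ with $0<\beta<1$, then $\alpha\le\alpha^*$.

**Proof.** (i) Apply Lemma 2.5 to $W=S(t,1)$, whose volume is $2^nt$. Since $(\det\nabla^2u)^{1/n}\le\Delta u$, Lemma 2.4 gives $ct^{1-1/n}\le Ct^\alpha$. Now let $t\to0$.

For the other two parts, note that the basis $\tau_1,\dots,\tau_d,e_n$ has determinant 1. Hadamard's inequality gives $\det\nabla^2u\le u_{zz}\prod_iu[\tau_i]$. By Hölder's inequality, the function $u$ just chosen satisfies
$$ct^{1-1/n}\le N(t,1)^{1/n}\,T(t,1)^{1-1/n}.$$
Since $N(t,1)\le Ct^\alpha$, we conclude that

$$\sup_{u\in\mathcal U}T(t,1)\ge c\,t^{1-\alpha/(n-1)}\qquad(0<t\le1). \tag{14}$$

(ii) Suppose that $\alpha=1-1/n$. The exponent in (14) is then $\alpha$. Fix $\sigma\in(0,1)$, and let $G$ be the mollification of $g$ at scale $w$. Since $\nabla g$ is uniformly continuous, for all small $w$ we have
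$$|g-G|\le\sigma w,\qquad|\nabla g-\nabla G|\le\sigma,\qquad\|\nabla^2G\|\le1/w .$$
Apply Lemma 2.3(i) with $A=1$, $\lambda=w$, $t=\sigma w$, and $b=\sigma$. Together with Lemma 2.4, it gives
$$T(\sigma w,1)\le C\sigma I(1,\kappa w,2)\le C\sigma^{1-\alpha}(\sigma w)^\alpha$$
for $u\in\mathcal U$ and small $w$, with $C$ independent of $\sigma$. For small $\sigma$, this contradicts (14).

(iii) Suppose that $\alpha>\alpha^*$, and put $\gamma=\alpha+2\beta/(1+\beta)$. Since $\alpha^*+2\beta/(1+\beta)<1$, we may decrease $\alpha$ so that $\gamma<1$ while still $\alpha>\alpha^*$.

For $\sigma,w\in(0,1)$, put
$$r=(\sigma w)^{1/(1+\beta)},\qquad\lambda=r\sigma^{-1/2},\qquad a=w/\lambda=r^\beta\sigma^{-1/2}.$$
The mollification $G$ of $g$ at scale $r$ satisfies
$$|g-G|\le A\sigma w,\qquad|\nabla g-\nabla G|\le Ar^\beta,\qquad\|\nabla^2G\|\le Ar^{\beta-1}=Aa/\lambda,$$
with $A\ge1$ independent of $\sigma$ and $w$. Apply Lemma 2.3(i) with $t=A\sigma w$ and $b=Ar^\beta$. Using $\sigma a^2=r^{2\beta}\le w^{2\beta/(1+\beta)}$, and bounding $N$ by Lemma 2.4, we obtain

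$$T(A\sigma w,R)\le C_1\sigma\,T(\kappa w,R+\kappa\lambda)+Cw^\gamma\qquad(u\in\mathcal U), \tag{15}$$

provided that $\kappa w\le1$ and $R+\kappa\lambda\le2$. The constants $C_1,\kappa$ do not depend on $\sigma$.

Put $\theta=A\sigma/\kappa<1$. As $\gamma<1$, we can fix $\sigma$ so that $C_1\sigma\le\theta^\gamma/2$. Let $t_k=\theta^kt_0$, and let $\lambda_k$ be the value of $\lambda$ for $w=t_k/\kappa$. The $\lambda_k$ decrease geometrically. If $t_0$ is small, all the numbers $R_k=1+\kappa\sum_{j\ge k}\lambda_j$ are therefore at most 2. By (15), the quantities $q_k=t_k^{-\gamma}T(t_k,R_k)$ satisfy
$$q_{k+1}\le q_k/2+C .$$
Since $q_0$ is bounded on $\mathcal U$, we get $T(t_k,1)\le Ct_k^\gamma$ uniformly in $k$ and $u$. Comparison with (14) gives $\gamma\le1-\alpha/(n-1)$. This is equivalent to $\alpha\le\alpha^*$, a contradiction. ∎

Every image of the cube under a $C^{1,\beta}$ diffeomorphism has a $C^{1,\beta}$ graph face, so Propositions 2.2 and 2.3 establish the threshold (2). Letting $\beta\to1$, we also see that a bounded set with one $C^{1,1}$ graph face, such as a ball or a polytope, is not $\alpha$-smoothing for any $\alpha>0$.

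## 3. Problem of Planning against a Truncated Demand

In the production problem of Ref. 1, a firm chooses an output vector $x$ before observing a demand $\omega$, and then pays a separable piecewise linear penalty $f(x-\omega)$. If products can be substituted for one another at a cost, the penalty is still convex, but its kinks need not lie on coordinate hyperplanes. It is then useful to have conclusions that hold for every convex $f$.

Suppose that the demand follows a nondegenerate normal law conditioned to lie in a bounded set $K$. More generally, let its density be

$$p=q\,1_K, \tag{16}$$

where $q$ is positive and Lipschitz on $R^n$. Define $F(x)=E\{f(x-\omega)\}$ and the $\alpha$-smoothing property with this density in place of the uniform one.

**Proposition 3.1.** Propositions 2.2 and 2.3 hold for the density (16), with the same sets $K$ and with constants that may depend on $q$. Furthermore, let $K$ be the set of Proposition 2.2, and let $0<\alpha<\alpha^*$. If $f,\tilde f$ are convex with Lipschitz constant 1 and $|f-\tilde f|\le\eta$, then the corresponding expected costs satisfy

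$$\sup_x\|\nabla^2F(x)-\nabla^2\tilde F(x)\|\le C\eta^{\alpha/(2+\alpha)}. \tag{17}$$

**Proof.** Two translates of $p$ at distance $t\le1$ differ by at most $Ct$ outside the symmetric difference of the corresponding translates of $K$. In the proof of Proposition 2.2, this adds a term bounded by $Ct$ times the integral of $\Delta f$ over a ball of fixed radius. Hence (12) persists.

In the proof of Lemma 2.4, the difference of indicators is replaced by $p(\cdot-te_n)-p(\cdot+te_n)$. On the support of $\chi$, this equals $q\,1_{S(t,3)}+O(t)$. Since $q$ has a positive lower bound there and $\int|\Delta(\chi u)|\le C$, the lemma persists. Proposition 2.3 uses the smoothing hypothesis only through this lemma.

Finally, let $\varphi=F-\tilde F$, so that $|\varphi|\le\eta$. For a unit vector $\xi$ and $r>0$, Taylor's formula and (12) give
$$|\varphi[\xi](x)|\le r^{-2}\big|\varphi(x+r\xi)+\varphi(x-r\xi)-2\varphi(x)\big|+Cr^\alpha\le4\eta r^{-2}+Cr^\alpha .$$
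For $\eta>0$, the choice $r=\eta^{1/(2+\alpha)}$ yields (17); the case $\eta=0$ is trivial. ∎

Thus, on the deformed cube, a small error in the penalty causes a small error in the Hessian of the expected cost. This fails for the uniform distribution on the cube itself. There, the penalties $|x_1|$ and $|x_1-\eta|$ give Hessians whose difference has norm 1 on an open set, however small $\eta>0$ may be.

## 4. Conclusions

In dimension $n\ge2$, one uniformly distributed disturbance can make every expected convex cost twice continuously differentiable. Among $C^{1,\beta}$ deformations of the cube, $0\le\beta<1$, the supremum of the attainable Hölder orders of the Hessian is $(1-1/n)(1-\beta)/(1+\beta)$. Among all bounded sets with a graph face, and in particular among Lipschitz domains, it is $1-1/n$. The constants depend on the dimension and on the deformation, and no computational advantage over smooth densities is claimed.

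Two questions are not settled here: whether the threshold is attained when $\beta>0$, and whether a set with no graph face can exceed $1-1/n$.
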